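\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\piJ}{\pi^{\mathrm J}}

\title{Jeffreys priors for mixture estimation:\\ a short proof of improperness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grazian and Robert stated that the Jeffreys prior of a finite location-scale mixture gives an improper posterior when all parameters are unknown. We give a short and complete proof, valid for two or more components, for every sample and for all location-scale families that have a Fisher information. The Cauchy--Schwarz inequality removes the mixture density from the information, and the triangle inequality then separates the components. The same argument shows that the posterior is improper for two Gaussian components with only the means unknown, a case previously reported as proper. We also give a short proof that their hierarchical alternative has a proper posterior exactly when there are at least two observations and no ties.

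\medskip
\noindent\emph{Key words and phrases:} Jeffreys prior, mixture of distributions, Fisher information, improper posterior, hierarchical prior.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Noninformative priors are a long-standing difficulty in the Bayesian analysis of mixtures; see \citet{fs} for a general account. Consider the model
\begin{equation}\label{eq:mix}
g_\theta(x)=\sum_{j=1}^k \frac{p_j}{\sigma_j}\,
f_j\!\left(\frac{x-\mu_j}{\sigma_j}\right),
\qquad \sum_{j=1}^k p_j=1,\qquad k\ge2,
\end{equation}
where $f_1,\dots,f_k$ are known densities on $\R$. One component can account for the whole sample, so the likelihood does not tend to zero when the others move away from the data. This familiar observation rules out independent improper priors on the components \citep{dr,wasserman}. It does not by itself settle the case of the Jeffreys prior, which ties the components together and has no closed form.

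The main theorem of \citet[Theorem 3.1]{gr15} is that the Jeffreys posterior is improper when all the parameters are unknown. The journal version \citep[Theorem 3.1]{gr18} states it for location-scale components. Their argument replaces the determinant of the Fisher information by the product of its diagonal entries and studies the resulting integral in the scale parameters. That product is an upper bound on the determinant, so divergence of this integral is not enough to conclude. A lower bound is needed.

For Gaussian components, a lower bound can be extracted from work on well-separated mixtures. It is well known that little information is lost by not observing the labels when the overlap is small; see \citet{mxj} in connection with the EM algorithm. The closest result we know is that of \citet[Theorem 6.3]{cp}, who prove that the Fisher information of a Gaussian mixture approaches the complete-data information, with all derivatives and at an exponential rate, as the means separate. Their proof goes through estimates of overlap integrals and of scores. Together with the observation above, their theorem implies the Gaussian case of the theorem of Grazian and Robert.

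We also separate the locations, but we first replace the Fisher information by an $L^1$ norm. There are then no overlap integrals to estimate, no limiting matrix to identify and no entry of the information matrix to compute. None of the results just cited is used.

Section~\ref{sec:jeffreys} defines the prior and records the inequality we need. Section~\ref{sec:proper} proves the main theorem and draws some consequences. Section~\ref{sec:alt}, which is independent of these, treats the other theorem of Grazian and Robert, on a hierarchical prior. Section~\ref{sec:concl} contains closing remarks.

\section{Jeffreys priors for location-scale mixtures}
\label{sec:jeffreys}

The parameter of \eqref{eq:mix} is
\[
\theta=(p_1,\dots,p_{k-1},\mu_1,\dots,\mu_k,\sigma_1,\dots,\sigma_k)\in\R^d,
\qquad d=3k-1,
\]
with all $k$ weights and all scales positive. The prior of \citet{jeffreys} is
\[
\piJ(\theta)=\{\det I(\theta)\}^{1/2},\qquad
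I(\theta)=\int\frac{\nabla g_\theta(x)\,\nabla g_\theta(x)^{\mathsf T}}{g_\theta(x)}\,dx,
\]
where the gradient is taken in $\theta$. As a measure it does not depend on the parametrization. We assume only the usual conditions for it to be defined: each $f_j$ is locally absolutely continuous and $I(\theta)$ is finite. Gaussian, Student, logistic, Laplace and Gumbel components are all allowed. The $f_j$ may differ and may have zeros. A nonnegative function has derivative zero at any zero where it is differentiable, so $\nabla g_\theta=0$ almost everywhere on $\{g_\theta=0\}$, and we read $0/0$ as $0$.

Since $\int g_\theta=1$, the Cauchy--Schwarz inequality gives, for every $v\in\R^d$,
\begin{equation}\label{eq:cs}
v^{\mathsf T}I(\theta)\,v=\int\frac{(v\cdot\nabla g_\theta)^2}{g_\theta}\,dx
\;\ge\;\|v\cdot\nabla g_\theta\|_1^2 ,
\end{equation}
where $\|h\|_1=\int|h(x)|\,dx$. Taking $v$ along $\mu_j$ and along $\sigma_j$ shows in particular that $f_j'(y)$ and $\{yf_j(y)\}'$ are integrable.

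Inequality \eqref{eq:cs} is standard: it is a form of the Cram\'er--Rao bound for a statistic with values $\pm1$. \citet{kstz} use the Cram\'er--Rao bound with polynomial statistics to bound from below the information of spherical Gaussian mixtures with known variance. The passage from linear independence of derivatives to a lower bound on a norm, which we use next, is familiar from work on strong identifiability \citep{chen,hn}.

\section{Improperness of prior and posterior distributions}
\label{sec:proper}

\subsection{A lower bound on the Jeffreys prior}

Changing the locations only translates the terms of $\nabla g_\theta$, and integrable functions placed far apart cannot cancel each other.

\begin{lemma}\label{lem:lower}
Fix the weights and the scales. There are $c,R>0$ such that all eigenvalues of $I(\theta)$ are at least $c^2$, and hence $\piJ(\theta)\ge c^d$, whenever $|\mu_i-\mu_j|>2R$ for all $i\ne j$.
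\end{lemma}

\begin{proof}
Write $v=(a_1,\dots,a_{k-1},b_1,\dots,b_k,s_1,\dots,s_k)$ and $a_k=-\sum_{j<k}a_j$. Differentiating \eqref{eq:mix} term by term gives $\nabla g_\theta(x)=\sum_j H_j(x-\mu_j)$, where the functions $H_j:\R\to\R^d$ are given by
\[
v\cdot H_j(\sigma_j y)=\frac{a_j}{\sigma_j}\,f_j(y)-\frac{p_j}{\sigma_j^2}\,u_j'(y),
\qquad u_j(y)=(b_j+s_jy)f_j(y).
\]
They are integrable and do not depend on the locations.

If $v\cdot H_j=0$ almost everywhere, then $a_j=b_j=s_j=0$. For Gaussian $f_j$ this is the linear independence of $1$, $y$ and $y^2-1$. In general, $u_j'$ is then a constant multiple of $f_j$, so $u_j$ is monotone. A nonzero monotone function is bounded away from zero on a half-line, whereas $|u_j(y)|/(1+|y|)$ is integrable. Hence $u_j=0$, which gives $b_j=s_j=0$ and then $a_j=0$.

The continuous function $v\mapsto\sum_j\|v\cdot H_j\|_1$ therefore has a positive minimum on the unit sphere. Call it $3c$, and choose $R>0$ such that $\sum_j\int_{|t|>R}|H_j(t)|\,dt\le c$.

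Let $|v|=1$. Split $v\cdot H_j(x-\mu_j)$ into its part $A_j$ on $\{|x-\mu_j|\le R\}$ and its part $B_j$ outside. If the locations are more than $2R$ apart, the $A_j$ have disjoint supports, so
\[
\|v\cdot\nabla g_\theta\|_1
\ge\sum_j\|A_j\|_1-\sum_j\|B_j\|_1
=\sum_j\|v\cdot H_j\|_1-2\sum_j\|B_j\|_1
\ge 3c-2c=c .
\]
By \eqref{eq:cs}, $v^{\mathsf T}I(\theta)\,v\ge c^2$.
\end{proof}

\subsection{Posterior distributions under the Jeffreys prior}

Let $L(\theta)=\prod_{i=1}^n g_\theta(x_i)$ be the likelihood of a sample $x_1,\dots,x_n$.

\subsubsection{All parameters unknown}

\begin{theorem}\label{thm:main}
When all the parameters of \eqref{eq:mix} are unknown, $\int L(\theta)\,\piJ(\theta)\,d\theta=\infty$ for every $n$ and every sample. The Jeffreys posterior is thus always improper.
\end{theorem}

\begin{proof}
Fix the weights, the scales and $\mu_1$. For all $\mu_2,\dots,\mu_k$,
\[
L(\theta)\;\ge\;\ell:=\prod_{i=1}^n\frac{p_1}{\sigma_1}\,
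f_1\!\left(\frac{x_i-\mu_1}{\sigma_1}\right).
\]
By Lemma~\ref{lem:lower}, $L\piJ\ge\ell c^d$ on the set of $(\mu_2,\dots,\mu_k)$ with $\mu_{j+1}>\mu_j+2R$ for all $j<k$. This set has infinite volume, so
\[
\int L(\theta)\,\piJ(\theta)\,d\mu_2\cdots d\mu_k=\infty
\qquad\text{whenever }\ell>0 .
\]
For Gaussian components $\ell$ is always positive. In general, by continuity of $f_1$, it is positive on a nonempty open set of values of the fixed parameters: take $y_0$ with $f_1(y_0)>0$, put $\mu_1=-\sigma_1y_0$ and let $\sigma_1$ be large. Tonelli's theorem completes the proof.
\end{proof}

The case $n=0$ says that the prior itself is improper. The proof uses only ordered locations, so the identifiability constraint $\mu_1<\dots<\mu_k$ does not restore properness. Neither does replacing $I(\theta)$ by a block-diagonal part of it, a variant considered by \citet{gr15}, because the eigenvalue bound of Lemma~\ref{lem:lower} passes to every principal submatrix.

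\subsubsection{Location parameters unknown}

\begin{corollary}\label{cor:means}
Suppose that $f_1$ is positive everywhere and that the locations are unknown. The Jeffreys posterior is improper for every $k\ge2$ and every sample, even if the weights, the scales or both are known.
\end{corollary}

\begin{proof}
The information matrix of the $d'$ unknown parameters is a principal submatrix of $I(\theta)$, and $\ell>0$ everywhere. The proof of Theorem~\ref{thm:main} applies with $c^{d'}$ in place of $c^d$.
\end{proof}

For Gaussian mixtures with only the means unknown, this recovers Lemma 3.6 of \citet{gr15} when $k>2$. When $k=2$ it contradicts their Lemma 3.5 (Lemma 3.3 in the journal version), which asserts properness. The discrepancy comes from the integral
\[
\int_\R\exp\Big\{-\frac12\sum_{i=1}^n(x_i-\mu_1-\delta)^2\Big\}\,d\mu_1,
\qquad \delta=\mu_2-\mu_1 .
\]
It is treated there as decaying like $\exp\{-(n-1)\delta^2/2\}$, but a translation of $\mu_1$ shows that it does not depend on $\delta$.

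\section{The hierarchical alternative to the Jeffreys prior}
\label{sec:alt}

For Gaussian components, \citet{gr15} propose the following prior. Given $(\mu_0,\zeta_0)$, the locations, the scales and the weight vector are independent, with
\begin{equation}\label{eq:hier}
\mu_j\sim\mathcal N(\mu_0,\zeta_0^2),\qquad
\sigma_j/\zeta_0\sim q,\qquad
(p_1,\dots,p_k)\sim\mathrm{Dir}(\tfrac12,\dots,\tfrac12),
\end{equation}
where $q(s)=\frac12\min(1,s^{-2})$ for $s>0$. The hyperprior is $d\mu_0\,d\zeta_0/\zeta_0$. Their Theorem 4.1 states that the posterior is proper. This requires a condition on the sample, which we now identify.

The averaging step below is the classical invariance computation for location-scale models \citep{bpv}; see \citet{klr} for the use of this prior on a global location and scale in mixtures. Averaging alone gives properness only for almost every sample, and \citet{fst} show that the exceptions can matter. A monotonicity property lets us reach every sample without ties.

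\begin{theorem}\label{thm:hier}
For a Gaussian mixture with $k\ge2$ components and the prior \eqref{eq:hier}, the posterior is proper if and only if $n\ge2$ and $x_1,\dots,x_n$ are distinct.
\end{theorem}

\begin{proof}
Let $m(x)\in(0,\infty]$ be the integral of the likelihood of $x=(x_1,\dots,x_n)$ against the prior, and let $n\ge2$. We first show that
\begin{equation}\label{eq:mono}
m(x)\le m(y)\qquad\text{if }|y_i-y_l|\le|x_i-x_l|\text{ for all }i,l.
\end{equation}
Fix the weights, the scales and $\zeta_0$, and expand the likelihood over the allocations of observations to components. As a function of $t=(x_1,\dots,x_n,\mu_0,\dots,\mu_k)$, each term times the prior density of the locations has the form $C\exp\{-\sum_{a<b}w_{ab}(t_a-t_b)^2\}$ with $C>0$ and $w_{ab}\ge0$. For $w_a\ge0$ with $W=\sum_aw_a>0$, completing the square gives the star--mesh identity
\[
\int_\R\exp\Big\{-\sum_a w_a(t_a-u)^2\Big\}\,du
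=\sqrt{\frac{\pi}{W}}\,\exp\Big\{-\sum_{a<b}\frac{w_aw_b}{W}(t_a-t_b)^2\Big\}.
\]
So the form is preserved when we integrate out $\mu_1,\dots,\mu_k$ and then $\mu_0$. Here $W>0$ at each step, since each $\mu_j$ is coupled to $\mu_0$, and $\mu_0$ ends up coupled to each $x_i$. The result is nonincreasing in each distance $|x_i-x_l|$. Summing over allocations and integrating the remaining parameters gives \eqref{eq:mono}.

Suppose that $\Delta=\min_{i\ne l}|x_i-x_l|>0$. The set $S=\{y\in[0,\Delta]^n: y_2-y_1\ge\Delta/2\}$ has volume $\Delta^n/8$, and $m(x)\le m(y)$ for $y\in S$. Given $(\mu_0,\zeta_0)$, the sample is distributed as $\mu_0\mathbf 1+\zeta_0Y$, where $Y$ is a random vector with a fixed law. Therefore
\[
\frac{\Delta^n}{8}\,m(x)\le\int_S m(y)\,dy
=\mathbb E\iint\mathbb I\{\mu_0\mathbf 1+\zeta_0Y\in S\}\,d\mu_0\,\frac{d\zeta_0}{\zeta_0}
\le\Delta\log2 .
\]
Indeed, for fixed $Y$ the event confines $\zeta_0$ to an interval of the form $[r,2r]$, and then $\mu_0$ to an interval of length $\Delta$. Hence $m(x)<\infty$.

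Conversely, for $n=0$ the posterior is the improper prior. For $n=1$, integrating out everything but $\zeta_0$ leaves $\int_0^\infty d\zeta_0/\zeta_0=\infty$. If there is a tie, say $x_1=x_2$, keep the term of the likelihood that allocates these two observations to the first component and all others to the second. Restrict the variables other than $(\mu_1,\sigma_1)$ to a compact box of positive volume in their open range, with $\zeta_0\in[1,2]$. On $\{|\mu_1-x_1|\le\sigma_1\le1\}$ the integrand is at least a positive constant times $\sigma_1^{-2}$, and $\int_0^1 2\sigma_1\cdot\sigma_1^{-2}\,d\sigma_1=\infty$.
\end{proof}

The proof of properness also works when the weights are fixed at $1/k$, and the likelihood for any weights is at most $k^n$ times the likelihood for those. The condition is therefore sufficient under any probability distribution for the weights given the other parameters. This includes the normalized conditional Jeffreys prior adopted by \citet{gr18}.

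\section{Conclusion}
\label{sec:concl}

The Jeffreys posterior of a location-scale mixture is improper because neither the likelihood nor the prior decays when one component stays near the data and the others move apart. For the prior, this follows from the Cauchy--Schwarz and triangle inequalities. In the Gaussian case, two unknown means already cause the failure. The hierarchical prior avoids it by giving the locations a proper distribution around a common centre, and it yields a proper posterior for every sample of two or more observations without ties.

\end{document}
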